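# A DIMENSION-FREE LUSIN THEOREM FOR THE CONVEXIFICATION OF LOWER-$\mathcal C^2$ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redistributed bundle methods convexify an objective $f$ by adding a quadratic whose coefficient is learned from finitely many points. This raises the question of what such a coefficient says about $f$ itself. Let $f$ be lower-$\mathcal C^2$ on an open convex subset of $\mathbb R^N$, let $r$ be the negative part of the smallest eigenvalue of its almost everywhere Hessian, and let $\mu$ have a positive log-concave density. We prove that, for every $\eta>0$, the function $f+\frac\eta2|\cdot|^2$ *coincides* with a convex function outside a set of $\mu$-measure at most $2\eta^{-2}\int r^2\,d\mu$. A similar bound holds for every exponent $p>1$, with a constant depending only on $p$. Consequently, if $f$ is weakly convex and $\mu$ is a probability measure, a coefficient valid outside a small set can be learned, with high probability, from a number of random points independent of $N$. Each point is probed by $N+2$ oracle calls with a sufficiently small step. An example shows that the exceptional set is unavoidable.

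**Key words.** nonconvex optimization, lower-$\mathcal C^2$, convexification parameter, linearization error, Lusin approximation, log-concave measure

**AMS subject classifications.** Primary, 49J52, 26B25; Secondary, 90C26, 52A41

## 1. Introduction

Consider a nonsmooth nonconvex function $f$ of $N$ variables, known through an oracle that returns values and subgradients. The redistributed proximal bundle method of Hare and Sagastizábal [18] builds cutting-planes models of $f+\frac\eta2|\cdot-\hat x|^2$. The *convexification parameter* $\eta$ is kept above the quotients

$$-\frac{f(y)-f(x)-\langle g,y-x\rangle}{\frac12|y-x|^2},\qquad g\in\partial f(x),\tag{1}$$

observed in the bundle. One purpose of the method is to tell the user which proximal parameters are likely to give well-defined proximal points. In [18, sect. 7] it is suggested that the learned value reflects the convexification required by the objective itself, and this is left open.

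No finite sample can certify that $f+\frac\eta2|\cdot|^2$ is convex, because negative curvature may hide in a small set. Sampling can only show that this set is small. The question is then how much damage a small set can do. In high dimension the outlook seems poor: almost every chord joining two random points of a ball passes through a concentric ball of exponentially small relative volume. A tiny region could thus spoil the quotients (1) for most pairs.

We show that this does not happen. Let $f$ be lower-$\mathcal C^2$ on an open convex set $\Omega$, and let $r(x)$ be the least nonnegative number with $\nabla^2f(x)+r(x)I\succeq0$. For every measure $\mu$ with a positive log-concave density on $\Omega$ and all $0\le\eta_0<\eta$, Theorem 1 provides a set $E$ with

$$\mu(\Omega\setminus E)\le\frac{2}{(\eta-\eta_0)^2}\int_\Omega(r-\eta_0)_+^2\,d\mu\tag{2}$$

such that (1) is at most $\eta$ for *all* distinct $x,y\in E$. On $E$, the values and gradients of $f+\frac\eta2|\cdot|^2$ are exactly values and subgradients of a convex function. The bound does not involve the dimension, the size of $\Omega$, a Lipschitz constant, or the positive curvature of $f$. It uses only the smallest eigenvalue of the Hessian. The exponent 2 can be replaced by any $p>1$, with a constant depending on $p$, but by no $p<1$.

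Since [18], several methods have been analyzed without knowledge of the convexification threshold. They use safeguarded parameters [19], certificates of nonconvexity [11], vanishing stepsizes [12], or guess-and-check schemes [28]. Their guarantees concern the iterates, and do not describe $f$ away from the points visited. Integrals of negative Hessian eigenvalues were proposed as indices of nonconvexity in [13].

The closest earlier results are theorems of Lusin type. Those for Sobolev functions [24], [1], [6] use the whole derivative, with both signs, and have constants that depend on $N$. A dimension-free first order version, for Gaussian and related spaces, is proved in [2], and convex functions are matched by smoother convex functions in [4]. One-sided second order estimates are usually obtained from contact sets of convex envelopes [9]. Example 1 shows that this approach must lose a factor exponential in $N$. To our knowledge, no dimension-free bound of the form (2) was previously available.

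Our proof replaces the convex envelope by the least squares projection onto convex functions, and examines the faces of the projection one at a time. Face-by-face optimality conditions go back to [25], and disintegration along faces was studied in [10]. The overall scheme resembles needle decompositions [21], although our faces may have any dimension. The main new step is Lemma 5: on each face, the gradient of the projected function has nonpositive covariance with the position. Moment map estimates taken from the work of Kolesnikov [22], Klartag [20], and Fathi [15] then force every face that carries more than one point to contain a definite amount of negative curvature.

Section 2 gives our assumption and the results that we quote. Section 3 discusses convexification on a subset. Section 4 states a sampling rule for the convexification parameter. Section 5 proves the main theorems and analyzes the rule, and section 6 contains final comments.

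## 2. Background, assumptions, and notation

We write $q:=\frac12|\cdot|^2$, and $\langle A,B\rangle:=\operatorname{tr}(AB)$ for symmetric matrices. Lebesgue measure is denoted by vol, and $p':=p/(p-1)$. The numbers $c_0,c_1,c_2\ge1$ are absolute constants.

A finite function $f$ on an open set is *lower-$\mathcal C^2$* if near each point $f+\rho q$ is convex for some $\rho$ [26, Thm. 10.33]. Our standing assumption is the following.

$$\boxed{\begin{array}{c}\Omega\subset\mathbb R^N\text{ is nonempty, open, and convex; } f\text{ is lower-}\mathcal C^2\text{ on }\Omega;\\ d\mu=e^{-V}dx\text{ for a convex function }V:\Omega\to\mathbb R.\end{array}}\tag{3}$$

*Remark 1.* The measure need not be finite. Lebesgue measure, Gaussian measures, and the uniform distribution on a ball around a prox-center are all allowed.

Let $D$ be the set where $f$ is differentiable. It has full measure, and $\nabla f$ is continuous relative to $D$. By Alexandrov's theorem, for almost every $x\in D$ there is a symmetric matrix $\nabla^2f(x)$ with

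$$\begin{aligned}f(x+z)&=f(x)+\langle\nabla f(x),z\rangle+\tfrac12\langle\nabla^2f(x)z,z\rangle+o(|z|^2),\\ \sup_{g\in\partial f(x+z)}&|g-\nabla f(x)-\nabla^2f(x)z|=o(|z|).\end{aligned}\tag{4}$$

The distributional Hessian is the sum of $\nabla^2f\,dx$ and a positive semidefinite singular measure; see [14, Ch. 6] and [26, Ch. 13]. The *pointwise threshold*

$$r_f(x):=\max\{0,-\lambda_{\min}(\nabla^2f(x))\}$$

is locally bounded.

A probability measure $\nu$ on $\mathbb R^n$ is *log-concave* if

$$\nu((1-t)A_0+tA_1)\ge\nu(A_0)^{1-t}\nu(A_1)^t\tag{5}$$

for all compact $A_0,A_1$ and $t\in(0,1)$. Besides standard elliptic theory [17], we use four published results.

**(F1)** If $\nu$ is log-concave, its convolution with a nondegenerate Gaussian has a log-concave density. Moreover, $\|\,|x|\,\|_{L^{2k}(\nu)}\le c_0k\,\|\,|x|\,\|_{L^2(\nu)}$ for $k\ge1$ [7].

**(F2)** Let $\pi_0,\pi_1$ be bounded probability densities with compact support, and write $\operatorname{Ent}\pi:=\int\pi\log\pi$. If $u:\mathbb R^n\to\mathbb R$ is convex and $X\sim\pi_i$, then $(X,\nabla u(X))$ is the unique optimal coupling of its marginals for the quadratic cost [27, Thm. 2.12].

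Given a compactly supported probability measure $\sigma'$, there are random vectors $Y\sim\sigma'$ and $X_i\sim\pi_i$ such that both $(X_i,Y)$ are optimal couplings and $(1-t)X_0+tX_1$ has a density $\pi_t$ with

$$\operatorname{Ent}\pi_t\le(1-t)\operatorname{Ent}\pi_0+t\operatorname{Ent}\pi_1\qquad(0<t<1).$$

When $\sigma'$ has a bounded density, this is convexity along generalized geodesics [3, Prop. 9.3.9]. In general, mollify $\sigma'$ and take a weak limit of the joint laws. Optimality passes to the limit, and Ent is lower semicontinuous.

**(F3)** Let $\nu=e^{-W}dx$ be a probability measure on an open ball $B$, with barycenter 0 and with $W$ smooth and convex near $\overline B$. There is a smooth convex $\psi:\mathbb R^n\to\mathbb R$ such that $\nabla\psi$ is a diffeomorphism onto $B$ and

$$\log\det\nabla^2\psi=W(\nabla\psi)-\psi\tag{6}$$

[5, Thm. 1.1]. Thus $\nabla\psi$ maps $e^{-\psi}dy$ to $\nu$. The function $\Delta\psi$ is bounded [20].

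**(F4)** If $\gamma=e^{-\psi}dy$ is a probability measure and $\nabla^2\psi\succ0$, then $\operatorname{Var}_\gamma Z\le\int\langle(\nabla^2\psi)^{-1}\nabla Z,\nabla Z\rangle\,d\gamma$ for smooth bounded $Z$ [8, Thm. 4.1].

## 3. Convexifying on a subset

For $x\in D$ and $y\in\Omega$, the linearization error is

$$e(y;x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

For $\eta\ge0$, we call a Borel set $E\subset D$ *$\eta$-admissible* if

$$e(y;x)+\tfrac\eta2|y-x|^2\ge0\qquad\text{for all }x,y\in E.\tag{7}$$

In the terminology of [18], all augmented linearization errors between points of $E$ are nonnegative.

**Proposition 1.** *Assume* (3), *and let $E$ be nonempty and $\eta$-admissible.*

(a) *There is a closed proper convex function $u$ on $\mathbb R^N$ such that $u(x)=f(x)+\eta q(x)$ and $\nabla f(x)+\eta x\in\partial u(x)$ for all $x\in E$.*

(b) *Let $R>\eta$, $x\in E$, and $z=x+\nabla f(x)/R$. Then $x$ is the unique minimizer of $f+\frac R2|\cdot-z|^2$ over $E$. Two such pairs satisfy $|x-x'|\le\frac R{R-\eta}|z-z'|$.*

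(c) *One has $r_f\le\eta$ almost everywhere on $E$.*

*Proof.* For (a), take the supremum of the tangent planes of $f+\eta q$ at the points of $E$. By (7), none of them exceeds $f+\eta q$ on $E$.

In (b), the objective at $y$ minus its value at $x$ equals $e(y;x)+\frac R2|y-x|^2$, which is positive on $E\setminus\{x\}$. Adding (7) for $(x,x')$ and for $(x',x)$ gives $R\langle z-z',x-x'\rangle\ge(R-\eta)|x-x'|^2$.

For (c), combine (7) with (4) at a density point of $E$, where every direction is tangent to $E$. □

By (c), every $\eta$-admissible set misses $\{r_f>\eta\}$, up to a null set. Inequality (2) is a converse. Two examples show what form a converse can take.

*Example 1 (both points must be restricted).* Let $\mu$ be the uniform probability on the unit ball, and let $f(x)=-\frac\rho2(\frac12-|x|)_+^2$. Then $f+\rho q$ is a nondecreasing convex function of $|x|$, so it is convex. The threshold $r_f$ equals $\rho$ on a set of measure $2^{-N}$ and vanishes elsewhere.

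For $\frac12<|x|<1$ we have $e(0;x)=-\rho/8$. If $\eta<\rho/4$, the convex envelope of $f+\eta q$ therefore has no contact point in this shell, whose measure is $1-2^{-N}$. Yet the shell is 0-admissible.

*Example 2 (amplification).* Take Lebesgue measure on $(-1,1)$. Let $f$ be $\mathcal C^1$, with $f''=-\rho$ on $(-\varepsilon,\varepsilon)$ and $f''=0$ elsewhere. Let $E$ be $\eta$-admissible, with $0<\eta<\rho$.

Since $f'+\eta x$ is nondecreasing on $E$, at most one point of $E$ lies in $[-\varepsilon,\varepsilon]$. Points of $E$ on opposite sides of this interval are at least $2\varepsilon\rho/\eta$ apart. Hence

$$\mu(\Omega\setminus E)\ge\min\Big\{1,\ \frac\rho\eta\,\mu(r_f>0)\Big\}.$$

Thus (2) has no analogue with an exponent $p<1$, and its constant cannot be lowered below 1.

## 4. Algorithmic development

The following rule evaluates the quotient (1) at random points, in directions selected from the subgradients. We suppose that $\mu$ is a probability measure and that the oracle returns $f(x)$ and a Borel selection $g(x)\in\partial f(x)$. The coordinate vectors are $\mathbf e_1,\dots,\mathbf e_N$.

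**Algorithm 1 (Sampled Convexification).**

**Step 0 (Input and Sampling).** Select an integer $m\ge1$ and a step $h>0$. Draw $x^1,\dots,x^m$ independently from $\mu$. Discard each $x^i$ whose closed $h$-ball is not contained in $\Omega$.

**Step 1 (Probing Directions).** For each remaining $i$, form the matrix with columns $(g(x^i+h\mathbf e_k)-g(x^i))/h$. Let $H^i$ be its symmetric part. Choose, measurably, a unit eigenvector $d^i$ for the least eigenvalue of $H^i$.

**Step 2 (Linearization Errors).** Compute $e_i:=f(x^i+hd^i)-f(x^i)-h\langle g(x^i),d^i\rangle$.

**Step 3 (Output).** Return the least $\hat\eta_h\ge0$ such that $e_i+\hat\eta_hh^2/2\ge0$ for all remaining $i$. □

The algorithm makes at most $m(N+2)$ oracle calls.

**Lemma 1 (consistency of Algorithm 1).** *Under* (3), *almost surely $\hat\eta_h\to\max_ir_f(x^i)$ as $h\to0$. If $f+\rho q$ is convex on $\Omega$, with $\rho\ge0$, then always $\hat\eta_h\le\rho$.*

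*Proof.* Almost surely (4) holds at every $x^i$. For small $h$ no point is discarded, and $H^i\to\nabla^2f(x^i)$. Therefore

$$2e_i/h^2=\langle\nabla^2f(x^i)d^i,d^i\rangle+o(1)\to\lambda_{\min}(\nabla^2f(x^i)).$$

The second assertion is the subgradient inequality for $f+\rho q$. □

## 5. Convexification theory

We first treat a periodic problem in an arbitrary dimension $n$, where integration by parts produces no boundary terms. Because the constants do not depend on $n$, the general case will follow by adding variables.

### 5.1. Face properties

Here *periodic* means $\mathbb Z^n$-periodic, and $Q:=[0,1)^n$. Let

$$\mathcal K:=\{u:\mathbb R^n\to\mathbb R\ \text{convex}:\ u-q\text{ is periodic}\}.$$

If $u\in\mathcal K$ and $s\in\partial u(x)$, then $\pm s_k\le u(x\pm\mathbf e_k)-u(x)=\pm x_k+\frac12$. Hence

$$|s_k-x_k|\le\tfrac12\qquad(k=1,\dots,n).\tag{8}$$

The functions $u-q$ are thus uniformly Lipschitz, and $\mathcal K$ is closed and convex in $L^2(Q)$. By a change of variables, the Fenchel conjugate of $q$ plus any continuous periodic function belongs to $\mathcal K$.

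Fix $F\in\mathcal C^2(\mathbb R^n)$ with $F-q$ periodic. Let $u$ be the $L^2(Q)$ projection of $F$ onto $\mathcal K$, and set $w:=F-u$ and $v:=u^*$. Then $w$ is periodic and Lipschitz, and

$$\int_Qw\,(z-u)\,dx\le0\qquad\text{for all }z\in\mathcal K.\tag{9}$$

The *face* of slope $s$ is the compact convex set $C_s:=\partial v(s)=\{x:s\in\partial u(x)\}$. Let $\sigma$ be the image of Lebesgue measure under $\nabla u$. It is locally finite by (8), so we can disintegrate:

$$dx=\int\nu_s\,d\sigma(s),$$

where $\nu_s$ is a probability measure concentrated on $\{x:\nabla u(x)=s\}\subset C_s$.

Let $G$ be bounded, Borel, and periodic. Let $\zeta_0$ be bounded and Borel with compact support, and let $\zeta$ be the sum of its integer translates. Since $\nabla u(x+k)=\nabla u(x)+k$ for $k\in\mathbb Z^n$,

$$\int_QG\,\zeta(\nabla u)\,dx=\int\zeta_0(s)\Big(\int G\,d\nu_s\Big)d\sigma(s).\tag{10}$$

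In particular, if the left side is nonpositive for all smooth periodic $\zeta\ge0$, then $\int G\,d\nu_s\le0$ for $\sigma$-almost every $s$.

**Lemma 2 (log-concavity of the faces).** *For $\sigma$-almost every $s$, the measure $\nu_s$ is log-concave.*

*Proof.* By outer approximation, it suffices to check (5) for rational $t$ and finite unions of closed rational boxes. These choices are countable, so we fix $t,A_0,A_1$ and write $A_t:=(1-t)A_0+tA_1$.

Suppose that (5) fails on a set $S$ with $\sigma(S)>0$. After shrinking $S$, we may assume that it is bounded and that $\nu_s(A_0)$ and $\nu_s(A_1)$ are bounded away from zero on $S$. Put $\sigma':=\sigma|_S/\sigma(S)$ and

$$\pi_i(x):=\frac{1_{A_i}(x)\,1_S(\nabla u(x))}{\sigma(S)\,\nu_{\nabla u(x)}(A_i)}\qquad(i=0,1).$$

These are bounded probability densities with compact support, and $\nabla u$ maps both to $\sigma'$. Moreover,

$$\operatorname{Ent}\pi_i=-\log\sigma(S)-\int\log\nu_s(A_i)\,d\sigma'(s).$$

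Take $Y,X_0,X_1$ from (F2). By uniqueness, $Y=\nabla u(X_0)=\nabla u(X_1)$ almost surely. Since faces are convex, $X_t:=(1-t)X_0+tX_1$ lies in $C_Y\cap A_t$. Since $X_t$ has a density, $\nabla u(X_t)=Y$ almost surely.

Thus, for $\sigma'$-almost every $s$, the function $\sigma(S)\pi_t$ is a probability density with respect to $\nu_s$ that vanishes outside $A_t$. Jensen's inequality gives

$$\operatorname{Ent}\pi_t\ge-\log\sigma(S)-\int\log\nu_s(A_t)\,d\sigma'(s)>(1-t)\operatorname{Ent}\pi_0+t\operatorname{Ent}\pi_1,$$

contrary to (F2). □

The next proof uses a variation due to Gangbo [16].

**Lemma 3 (balance).** *For every smooth periodic $\zeta$, one has $\int_Qw\,\zeta(\nabla u)\,dx=0$. Hence $\int w\,d\nu_s=0$ for $\sigma$-almost every $s$.*

*Proof.* The function $z_t:=(v-t\zeta)^*$ belongs to $\mathcal K$, and $|z_t-u|\le|t|\,\|\zeta\|_\infty$. Let $u$ be differentiable at $x$, and let $s_t$ attain the supremum defining $z_t(x)$. Then $s_t\to\nabla u(x)$ as $t\to0$, and

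$$t\zeta(\nabla u(x))\le z_t(x)-u(x)\le t\zeta(s_t).$$

Therefore $(z_t-u)/t\to\zeta(\nabla u)$ boundedly and almost everywhere. Apply (9) with both signs of $t$, and then (10). □

We also need variations generated by a diffusion whose coefficients depend on the slope. These preserve convexity, by the two-point argument of Korevaar [23].

**Lemma 4 (convex smoothing).** *Let $A$ be a smooth periodic field of symmetric positive definite matrices. For each $\varepsilon>0$ there is $z_\varepsilon\in\mathcal K\cap\mathcal C^2$ with*

$$z_\varepsilon-\varepsilon\langle A(\nabla z_\varepsilon),\nabla^2z_\varepsilon\rangle=u.\tag{11}$$

*Moreover, $z_\varepsilon\to u$ uniformly as $\varepsilon\to0$.*

*Proof.* We start with a priori estimates. Let $z$ be a $\mathcal C^2$ solution with $z-q$ periodic, and set

$$M(x,y):=z(x)+z(y)-2z\big(\tfrac{x+y}2\big).$$

This function is invariant under simultaneous integer translations, and it differs from $|x-y|^2/4$ by a bounded amount. It therefore attains its minimum. At a minimizer, the gradients of $z$ at $x$, $y$, and the midpoint agree. Translating $x$ and $y$ together also shows that

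$$\nabla^2z(x)+\nabla^2z(y)-2\nabla^2z\big(\tfrac{x+y}2\big)\succeq0.$$

The matrix $A(\nabla z)$ is the same at the three points, so (11) gives $M(x,y)\ge u(x)+u(y)-2u(\frac{x+y}2)\ge0$. Thus $z\in\mathcal K$. In particular, (8) bounds $\nabla(z-q)$, and (11) gives $z\ge u$.

Let $\hat u\in\mathcal K$ be a symmetric mollification of $u$. At a maximum of $z-\hat u$ we have $\nabla^2z\preceq\nabla^2\hat u$. Using (11) there, we obtain the uniform bound

$$0\le z-u\le2\|u-\hat u\|_\infty+\varepsilon\|\operatorname{tr}A\|_\infty\|\nabla^2\hat u\|_\infty.\tag{12}$$

This proves the convergence assertion.

For existence, put $A_t:=tA+(1-t)I$ for $t\in[0,1]$. Given a periodic $\phi\in\mathcal C^{1,1/2}$, let $\mathcal T(\phi,t)$ be the periodic solution $\varphi$ of the linear equation

$$\varphi-\varepsilon\langle A_t(x+\nabla\phi),I+\nabla^2\varphi\rangle=u-q.$$

By the maximum principle and Schauder theory [17, Ch. 6], $\mathcal T$ is well defined, continuous, and compact, with values in $\mathcal C^{2,1/2}$. The map $\mathcal T(\cdot,0)$ is constant.

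The estimates above, applied to $A_t$, bound all fixed points in $\mathcal C^1$, uniformly in $t$. The interior Hölder gradient estimate for quasilinear equations [17, Thm. 13.6] then bounds them in $\mathcal C^{1,\alpha}$ for some $\alpha>0$. Schauder estimates bound them in $\mathcal C^2$, and so in $\mathcal C^{1,1/2}$. The Leray–Schauder theorem [17, Thm. 11.6] yields a fixed point $\varphi$ at $t=1$. Take $z_\varepsilon:=q+\varphi$. □

**Lemma 5 (covariance on a face).** *For $\sigma$-almost every $s$, the barycenter $\bar x_s$ of $\nu_s$ satisfies*

$$\int\langle x-\bar x_s,\nabla F(x)\rangle\,d\nu_s(x)\le0.\tag{13}$$

*Proof.* Fix a smooth periodic $\zeta\ge0$ and a smooth $\tilde v\in\mathcal K$. We first show that

$$\int_Q\zeta(\nabla u)\,\langle x-\nabla\tilde v(\nabla u),\nabla w\rangle\,dx\le n\|w\|_\infty\|\nabla\zeta\|_\infty\sqrt{2\|v-\tilde v\|_\infty}.\tag{14}$$

For $\tau>0$, apply Lemma 4 with $A:=\zeta\nabla^2\tilde v+\tau I$, and write $z:=z_\varepsilon$. Define

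$$b(x):=x-\nabla\tilde v(\nabla z(x)),\qquad J(x):=\langle x,\nabla z(x)\rangle-z(x)-\tilde v(\nabla z(x)).$$

Both are periodic and $\mathcal C^1$, and $\nabla J=\nabla^2z\,b$. Since $J=(z^*-\tilde v)(\nabla z)$,

$$\|J\|_\infty\le\|z-u\|_\infty+\|v-\tilde v\|_\infty.$$

The function $\operatorname{div}b=n-\langle\nabla^2\tilde v(\nabla z),\nabla^2z\rangle$ is at most $n$ and has mean zero, so $\int_Q|\operatorname{div}b|\le2n$. Consequently,

$$\int_Q\langle\nabla^2z\,b,b\rangle=-\int_QJ\operatorname{div}b\le2n\|J\|_\infty.\tag{15}$$

Periodicity of $z-q$ also gives $\int_Q\Delta z=n$. Now integrate by parts:

$$\begin{aligned}\int_Q\zeta(\nabla z)\langle b,\nabla w\rangle={}&-n\int_Qw\,\zeta(\nabla z)+\int_Qw\,\langle(\zeta\nabla^2\tilde v)(\nabla z),\nabla^2z\rangle\\&-\int_Qw\,\langle\nabla^2z\,(\nabla\zeta)(\nabla z),b\rangle.\end{aligned}$$

We bound the three terms in turn. As $\varepsilon\to0$, convexity gives $\nabla z\to\nabla u$ boundedly and almost everywhere on $Q$. The first term therefore tends to zero by Lemma 3.

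By (11) and (9), the second term equals

$$\frac1\varepsilon\int_Qw(z-u)-\tau\int_Qw\,\Delta z\le\tau n\|w\|_\infty.$$

For the third, apply the Cauchy–Schwarz inequality for the semidefinite form $\nabla^2z$. By (15), this term is at most

$$\|w\|_\infty\|\nabla\zeta\|_\infty\sqrt n\,\sqrt{2n\|J\|_\infty}.$$

Letting $\varepsilon\to0$ and then $\tau\to0$ proves (14).

Next we let $\tilde v$ tend to $v$. For a smooth compactly supported probability density $\chi$ and $t>0$, set

$$\tilde v_t(s):=q(s)+\int(v-q)(s+ty)\,\chi(y)\,dy.$$

This differs from $\int v(s+ty)\chi(y)\,dy$ by an affine function with slope $O(t)$. Hence $\tilde v_t$ is smooth and belongs to $\mathcal K$. It tends uniformly to $v$ as $t\to0$. For every $s$,

$$\nabla\tilde v_t(s)=-\int\frac{v(s+ty)-v(s)}t\,\nabla\chi(y)\,dy+O(t)\ \longrightarrow\ a_\chi(s):=\int\nabla_yv'(s;y)\,\chi(y)\,dy.$$

The directional derivative $v'(s;\cdot)$ is the support function of $C_s$, so $a_\chi(s)\in C_s$. By (8), we may pass to the limit in (14). Then (10) gives

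$$\int\langle x-a,\nabla w\rangle\,d\nu_s\le0\tag{16}$$

for $a=a_\chi(s)$ and $\sigma$-almost every $s$.

For each $y_0\in\mathbb Q^n$ and each integer $j\ge1$, choose one $\chi$ supported within distance $1/j$ of $y_0$. For this choice,

$$\langle a_\chi(s),y_0\rangle\ge v'(s;y_0)-\frac2j\max_{a\in C_s}|a|.$$

The closed convex hull of these countably many points $a_\chi(s)$ is therefore $C_s$. The left side of (16) is affine in $a$. So, for $\sigma$-almost every $s$, (16) holds for all $a\in C_s$, and in particular for $a=\bar x_s$.

Finally, $\nabla w=\nabla F-s$ holds $\nu_s$-almost everywhere, and $\int(x-\bar x_s)\,d\nu_s=0$. This gives (13). □

### 5.2. Curvature along a face

The next lemma bounds the covariance in (13) from below. Identity (18) in its proof is Fathi's construction of Stein kernels [15]. The moment bounds are of the kind obtained in [22], [20]; we derive the form that we need.

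**Lemma 6 (covariance and curvature).** *For each $p>1$ there is a constant $\kappa_p\le c_1(p')^2$, with $\kappa_2=\sqrt2$, such that the following holds in every dimension. Let $\nu$ be a compactly supported log-concave probability measure with barycenter $\bar x$. Let $F\in\mathcal C^2(\mathbb R^n)$ satisfy $\nabla^2F\succeq(\theta-r)I$, where $\theta$ is a constant and $r\ge0$ is continuous. Then*

$$\int\langle x-\bar x,\nabla F\rangle\,d\nu\ge\big(\theta-\kappa_p\|r\|_{L^p(\nu)}\big)\int|x-\bar x|^2\,d\nu.\tag{17}$$

*Proof.* Convolve $\nu$ with a narrow Gaussian, restrict to a fixed open ball containing its support, and normalize. These measures converge weakly to $\nu$, and (17) passes to the limit. By (F1), after a translation we may assume that $\nu$ is as in (F3).

Put $\gamma:=e^{-\psi}dy$, $X:=\nabla\psi$, $H:=\nabla^2\psi$, and $Z:=\operatorname{tr}H>0$. The last three are bounded. Integration by parts gives

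$$\int\langle X,\nabla F(X)\rangle\,d\gamma=\int\langle\nabla^2F(X),H\rangle\,d\gamma\ge\int(\theta-r(X))Z\,d\gamma.\tag{18}$$

With $F=q$, the identity reads $\int Z\,d\gamma=\int|X|^2d\gamma$. By Hölder's inequality, it remains to prove

$$\|Z\|_{L^{p'}(\gamma)}\le\kappa_p\int Z\,d\gamma.\tag{19}$$

Define

$$\mathcal L\phi:=\langle H^{-1},\nabla^2\phi\rangle-\langle\nabla W(X),\nabla\phi\rangle,\qquad\Gamma(\phi,\varphi):=\langle H^{-1}\nabla\phi,\nabla\varphi\rangle,$$

and write $\Gamma(\phi):=\Gamma(\phi,\phi)$. Differentiating (6) once shows that $\mathcal LX_k=-X_k$ and $\mathcal L\phi=e^\psi\operatorname{div}(e^{-\psi}H^{-1}\nabla\phi)$. Thus $\int\varphi\,\mathcal L\phi\,d\gamma=-\int\Gamma(\varphi,\phi)\,d\gamma$ for compactly supported $\varphi$.

Differentiating twice and using the convexity of $W$, we get

$$\mathcal LH_{kk}+H_{kk}\ge\operatorname{tr}\big[(H^{-1/2}\,\partial_kH\,H^{-1/2})^2\big]\ge\Gamma(H_{kk})/H_{kk}.$$

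The last step uses $\nabla H_{kk}=(\partial_kH)\mathbf e_k$ and $|H^{1/2}\mathbf e_k|^2=H_{kk}$. Summing over $k$ and using Cauchy–Schwarz gives $\mathcal LZ+Z\ge\Gamma(Z)/Z$. In summary,

$$\mathcal L\log Z\ge-1,\qquad\mathcal L\big(\tfrac12|X|^2\big)=Z-|X|^2.\tag{20}$$

We claim that if $\Psi$ is smooth and bounded above, and $\mathcal L\Psi\ge G$ with $G$ bounded, then

$$\int e^{2\Psi}\big(G+2\Gamma(\Psi)\big)\,d\gamma\le0,\qquad\int_{\{\Psi>c\}}G\,d\gamma\le0\quad(c\in\mathbb R).\tag{21}$$

Let $\xi$ be smooth and nonincreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. The cutoffs $\xi_j:=\xi(\psi/j)$ have compact support, because $\psi$ is coercive. Since $\mathcal L\psi=n-\langle\nabla W(X),X\rangle$ is bounded,

$$\int\Gamma(\xi_j)\,d\gamma\le-\frac{\|\xi'\|_\infty}j\int\Gamma(\xi_j,\psi)\,d\gamma=\frac{\|\xi'\|_\infty}j\int\xi_j\,\mathcal L\psi\,d\gamma\to0.$$

Testing $\mathcal L\Psi\ge G$ against $\xi_j^2e^{2\Psi}$ gives, for $0<\varepsilon<2$,

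$$\int\xi_j^2e^{2\Psi}\big(G+(2-\varepsilon)\Gamma(\Psi)\big)\,d\gamma\le\frac{\sup e^{2\Psi}}\varepsilon\int\Gamma(\xi_j)\,d\gamma.$$

Letting $j\to\infty$ and then $\varepsilon\to0$ proves the first part of (21). It also shows that $\Gamma(\Psi)$ is integrable on $\{\Psi>c\}$.

Now test against $\xi_j\phi(\Psi)$, where $\phi$ is smooth and nondecreasing, takes values in $[0,1]$, and vanishes on $(-\infty,c]$. We obtain

$$\int\xi_j\phi(\Psi)G\,d\gamma\le\Big(\int_{\{\Psi>c\}}\Gamma(\Psi)\,d\gamma\Big)^{1/2}\Big(\int\Gamma(\xi_j)\,d\gamma\Big)^{1/2}\to0.$$

Letting $\phi$ increase to the indicator of $(c,\infty)$ completes the proof of (21).

For $p=2$, take $\Psi=\log Z$ and $G=-1$. Then (21) and (F4) yield

$$\operatorname{Var}_\gamma Z\le\int\Gamma(Z)\,d\gamma\le\frac12\int Z^2d\gamma,$$

which is (19) with $\kappa_2=\sqrt2$.

For general $p$, let $t>0$, and take $\Psi=\log Z+|X|^2/(2t)$ and $S=\{\Psi>\log4t\}$. By (20) and (21), $\int_S(Z-|X|^2-t)\,d\gamma\le0$. The set $S$ contains $\{Z>4t\}$, and $Z>2t$ on $S\cap\{|X|^2\le t\}$. Hence, pointwise,

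$$1_S\,(Z-|X|^2-t)\ge(Z-4t)_+-2|X|^2\,1_{\{|X|^2>t\}}.$$

It follows that $\int(Z-4t)_+d\gamma\le2\int_{\{|X|^2>t\}}|X|^2d\gamma$. Put $k:=p'$, multiply by $t^{k-2}$, and integrate over $t>0$. This gives

$$\int Z^kd\gamma\le\frac k2\,4^k\int|X|^{2k}d\gamma\le5^k\int|X|^{2k}d\gamma.$$

By (F1), (19) holds with $\kappa_p=5c_0^2(p')^2$. □

**Proposition 2 (the periodic case).** *Let $F$ and $u$ be as in subsection* 5.1. *Suppose that $\nabla^2F\succeq(\theta-r)I$, where $\theta>0$ and $r\ge0$ is continuous and periodic. Then, for every $p>1$,*

$$\operatorname{vol}\{x\in Q:u(x)\ne F(x)\}\le(\kappa_p/\theta)^p\int_Qr^p\,dx.$$

*Proof.* Consider a slope $s$ for which Lemmas 2, 3, and 5 hold. If $\nu_s$ is a point mass, Lemma 3 shows that $w$ vanishes at that point. Otherwise $\nu_s$ has positive variance, and (13) and (17) give $\kappa_p\|r\|_{L^p(\nu_s)}\ge\theta$. In both cases,

$$\nu_s(w\ne0)\le(\kappa_p/\theta)^p\int r^p\,d\nu_s.$$

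Integrate this inequality, using (10) with $\zeta_0=1_Q$. □

By scaling the variable and the function, Proposition 2 also holds on a period cube whenever $F-\Lambda q$ is $T\mathbb Z^n$-periodic for some $\Lambda,T>0$.

### 5.3. Size of the exceptional set

We pass first to convex bodies, and then to assumption (3).

**Lemma 7 (convex bodies).** *Let $K\subset\mathbb R^n$ be a convex body and $f\in\mathcal C^\infty(\mathbb R^n)$. For all $p>1$ and $\theta,\varepsilon>0$, there is a compact $\theta$-admissible set $E\subset K$ with*

$$\operatorname{vol}(K\setminus E)\le(\kappa_p/\theta)^p\int_Kr_f^p\,dx+\varepsilon.$$

*Proof.* We may assume that $f$ has compact support. Let $d_K$ be the distance to $K$, and fix $C>\max_Kq$. For $\lambda>0$, put

$$P_0:=\max\{0,\ q+\lambda d_K-C,\ 2q-2C\}.$$

This function is convex, vanishes near $K$, and equals $2q-2C$ outside some ball. On $\{d_K>C/\lambda\}$, the function $P_0-q$ is locally convex.

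Choose a cube whose interior contains this ball, $K$, and the support of $f$. Extend $f$ and $P_0-2q$ periodically from the cube, and add $2q$ back to the latter. After a sufficiently fine mollification, we obtain a smooth convex function $P$ such that $P-2q$ is periodic and $P=0$ near $K$. Moreover, $\nabla^2P\succeq I$ on the part of the cube where $d_K>2C/\lambda$.

Let $\Lambda:=\max r_f$, $r:=r_{f+\Lambda P}$, and $F:=f+\Lambda P+\theta q$. Then $F-(2\Lambda+\theta)q$ is periodic and $\nabla^2F\succeq(\theta-r)I$. On the cube,

$$r\le r_f\,1_{\{d_K\le2C/\lambda\}}.$$

For large $\lambda$, Proposition 2 therefore gives a convex $u$ such that $\operatorname{vol}(K\cap\{u\ne F\})$ satisfies the required bound.

At almost every point of $K\cap\{u=F\}$ we have $\nabla u=\nabla F$. Since $F=f+\theta q$ near $K$, these points form a $\theta$-admissible set. Its closure is also $\theta$-admissible, because $f$ is smooth. □

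**Theorem 1 (convexification outside a small set).** *Assume* (3), *and let $p>1$ and $0\le\eta_0<\eta$. There is an $\eta$-admissible set $E$ such that*

$$\mu(\Omega\setminus E)\le\Big(\frac{\kappa_p}{\eta-\eta_0}\Big)^p\int_\Omega(r_f-\eta_0)_+^p\,d\mu,\tag{22}$$

*where $\kappa_2=\sqrt2$ and $\kappa_p\le c_1(p')^2$. In particular, $f+\eta q$ coincides on $E$ with a closed proper convex function.*

*Proof.* Replacing $f$ by $f+\eta_0q$ and $\eta$ by $\eta-\eta_0$, we may assume that $\eta_0=0$. We may also assume that the right side of (22), denoted by $B$, is finite.

Let $\Omega_j$ be nonempty bounded open convex sets that increase to $\Omega$, with $\overline\Omega_j\subset\Omega$. Choose integers $k_j\ge j$ with $k_j>\max_{\overline\Omega_j}V$, and put

$$d\mu_j:=(1-V/k_j)^{k_j}\,1_{\Omega_j}\,dx.$$

Then $\mu_j\le\mu$, and the densities converge pointwise to $e^{-V}$.

Let $f_j\in\mathcal C^\infty(\mathbb R^N)$ agree near $\overline\Omega_j$ with a mollification of $f$ of radius at most $1/j$. The singular part of the Hessian of $f$ is positive semidefinite. Hence, on $\Omega_j$, the threshold $r_{f_j}$ is at most the mollification of $r_f$. Since $r_f$ is locally bounded, we can take the radius so small that

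$$(\kappa_p/\eta)^p\int r_{f_j}^p\,d\mu_j\le B+1/j.$$

Consider the convex body

$$K_j:=\{(x,z)\in\overline\Omega_j\times\mathbb R^{k_j}:\ |z|\le\varepsilon_j(1-V(x)/k_j)\}.$$

Here $\varepsilon_j>0$ is so small that $\frac\eta2|z-z'|^2\le1/j$ for any two points of $K_j$. Lebesgue measure on $K_j$ projects to a constant multiple of $\mu_j$. The function $(x,z)\mapsto f_j(x)$ has pointwise threshold $r_{f_j}(x)$.

Apply Lemma 7 to this function on $K_j$, with $\theta=\eta$ and a sufficiently small additive error. Projecting the resulting set onto $\mathbb R^N$ gives a compact set $E_j$ with $\mu_j(\Omega_j\setminus E_j)\le B+2/j$ and

$$f_j(y)-f_j(x)-\langle\nabla f_j(x),y-x\rangle+\tfrac\eta2|y-x|^2\ge-1/j\qquad(x,y\in E_j).\tag{23}$$

Pass to a subsequence along which $E_j$ converges, in the sense of Painlevé and Kuratowski, to a closed and possibly empty set $E_\infty$ [26, Thm. 4.18]. Put $E:=E_\infty\cap D$. Each point of $\Omega\setminus E_\infty$ lies in $\Omega_j\setminus E_j$ for all large $j$. Fatou's lemma therefore gives $\mu(\Omega\setminus E)\le B$.

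Given $x,y\in E$, choose $x_j,y_j\in E_j$ converging to them. We have $f_j\to f$ locally uniformly. Also $\nabla f_j(x_j)\to\nabla f(x)$, since $\nabla f_j(x_j)$ is an average of gradients near $x$ and $\nabla f$ is continuous relative to $D$. Passing to the limit in (23) proves (7). The last assertion follows from Proposition 1(a). □

For weakly convex functions, the bound can be expressed through the measure of the set where $\eta_0$ fails pointwise. By Example 2, the following factor is optimal up to the squared logarithm.

**Corollary 1 (weakly convex functions).** *Assume* (3), *with $f+\rho q$ convex on $\Omega$. Let $0\le\eta_0<\eta\le\rho$ and $\omega:=(\rho-\eta_0)/(\eta-\eta_0)$. There is an $\eta$-admissible set $E$ with*

$$\mu(\Omega\setminus E)\le\Phi(\omega)\,\mu(r_f>\eta_0),\qquad\Phi(\omega):=c_2\,\omega\,(1+\log\omega)^2.$$

*Proof.* Since $r_f\le\rho$, (22) gives the factor $(\kappa_p\omega)^p$. Put $\ell:=1+\log\omega$ and $p:=1+1/\ell$. Then $\kappa_p\le4c_1\ell^2$, and $(4c_1\ell^2\omega)^{1/\ell}$ is bounded by an absolute constant. □

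All values of $\eta$ can be treated at once. The next theorem attaches a number $\Theta(x)$ to each point, in such a way that any bundle is convexified by the largest of its numbers.

**Theorem 2 (pointwise convexification parameters).** *Assume* (3), *and let $1<p<\infty$. There is a Borel function $\Theta:\Omega\to[0,\infty]$ such that $\{\Theta\le\eta\}$ is $\eta$-admissible for every $\eta\ge0$, and*

$$\|r_f\|_{L^p(\mu)}\le\|\Theta\|_{L^p(\mu)}\le C_p\|r_f\|_{L^p(\mu)},$$

*where $C_p$ depends only on $p$.*

*Proof.* Put $p_0:=(1+p)/2$. For each $j\in\mathbb Z$, Theorem 1 with $\eta_0=2^j$ gives a $2^{j+1}$-admissible set $E_j$ with

$$\mu(\Omega\setminus E_j)\le(\kappa_{p_0}2^{-j})^{p_0}\int_{\{r_f>2^j\}}r_f^{p_0}\,d\mu.$$

Define $\Theta(x):=\sup\{2^{j+2}:x\notin E_j\}$, with $\sup\emptyset:=0$. If $2^{j+1}\le\eta<2^{j+2}$, then $\{\Theta\le\eta\}\subset E_j$, so this set is $\eta$-admissible. The case $\eta=0$ follows by letting $j\to-\infty$. Moreover,

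$$\int\Theta^pd\mu\le\sum_j2^{(j+2)p}\mu(\Omega\setminus E_j)\le4^p\kappa_{p_0}^{p_0}\int r_f^{p_0}\sum_{2^j<r_f}2^{j(p-p_0)}\,d\mu\le C_p^p\int r_f^p\,d\mu.$$

Finally, Proposition 1(c), applied to rational $\eta$, shows that $r_f\le\Theta$ almost everywhere. □

### 5.4. Behavior of Algorithm 1

We can now say what the sampled parameter reveals about the objective.

**Theorem 3 (validity of the sampled parameter).** *Assume* (3), *with $\mu$ a probability measure and $f+\rho q$ convex on $\Omega$. Let $0<\theta\le\rho$ and $\delta,\beta\in(0,1)$, and suppose that*

$$m\ge\frac{\Phi(2\rho/\theta)}\delta\,\log\frac2\beta.$$

*There is $h_0>0$, depending on $f$, the oracle, $\mu$, and these parameters, such that the following holds for each $h\in(0,h_0]$.*

(a) *The output of Algorithm* 1 *always satisfies $\hat\eta_h\le\rho$.*

(b) *With probability at least $1-\beta$, there is an $(\hat\eta_h+\theta)$-admissible set $E$ with $\mu(E)\ge1-\delta$. Proposition* 1(b) *then applies on $E$ to every $R>\hat\eta_h+\theta$.*

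*Proof.* Item (a) is part of Lemma 1. For (b), put

$$\alpha:=\delta/\Phi(2\rho/\theta),\qquad\eta_0:=\inf\{t\ge0:\mu(r_f>t)\le\alpha\}.$$

Then $\mu(r_f>\eta_0)\le\alpha\le\mu(r_f\ge\eta_0)$. There is an $(\eta_0+\theta/2)$-admissible set $E$ with $\mu(E)\ge1-\delta$. Indeed, if $\eta_0+\theta/2>\rho$, take $E=D$. Otherwise use Corollary 1 and the monotonicity of $\Phi$.

The probability that $\max_ir_f(x^i)<\eta_0$ is at most $(1-\alpha)^m\le\beta/2$. By Lemma 1, for all sufficiently small $h$, the probability that $\hat\eta_h<\max_ir_f(x^i)-\theta/2$ is at most $\beta/2$. Outside these two events, $\hat\eta_h+\theta\ge\eta_0+\theta/2$. □

*Remark 2.* The dependence of $h_0$ on $f$ is necessary. In one dimension, let $f(x)=\varepsilon^2\phi(x/\varepsilon)$, where $\phi$ is periodic and $\mathcal C^1$, with $\phi''=\pm1$ on alternating half-periods. For fixed $h$, the output tends to zero with $\varepsilon$, although $r_f=1$ on about half of the domain.

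## 6. Conclusion

For a lower-$\mathcal C^2$ function and a log-concave measure, the pointwise threshold controls the convexification needed between all pairs of points, once a set of comparable weight is removed. The comparison is independent of the dimension, and the agreement with a convex function is exact. For weakly convex functions, this gives a precise sense in which a parameter learned from sampled linearization errors describes the objective itself, as was anticipated in [18].

The guarantee concerns a set of large measure, and proximal problems restricted to that set. Example 1 shows that this restriction cannot be dropped. The iterates of a bundle method may lie in the exceptional set, so we make no claim about convergence in case (b) of [18, Thm. 1].

We leave open whether (22) holds with an absolute constant at $p=1$. A positive answer would remove the logarithms from Corollary 1.
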